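# Sharp Generalization Guarantees for the Decodable Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well classifiers generalize from a representation that is only approximately minimal for a predictive family $\mathcal V$. Dubois, Kiela, Schwab and Vedantam proved that exact $\mathcal V$-minimality and $\mathcal V$-sufficiency make every empirical risk minimizer (ERM) optimal, given finite spaces and deterministic labels. They left the approximate case open. We resolve it for families closed under noisy relabeling of their outputs.

If a class has $n$ equiprobable inputs, $m$ training examples and minimality term $\varepsilon$, the worst-case error of ERMs on a sufficient representation is $\Theta(\min\{1,\varepsilon n^2/m^2\})$ for $3\le m\le n/2$. On general spaces with noisy labels, the empirical minimality term, computed from one random labeling, is equivalent to the largest variance-normalized generalization gap in $\mathcal V$. It bounds the excess risk of every ERM at a rate that we show cannot be improved.

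## 1 Introduction

A good representation should make the classifiers trained on it generalize. The information bottleneck (IB) [2] pursues this by compressing the input, without regard to the classifier. The decodable information bottleneck (DIB) of Dubois et al. [1] removes only what a given family $\mathcal V$ can use. It asks that $\mathcal V$ can predict the label, but cannot predict arbitrary relabelings within a class. The main theorem of [1] states that when both requirements hold exactly, every ERM attains the best achievable risk.

Learned representations are not exactly minimal, so the theorem does not apply to them. Its authors ask whether approximate minimality implies a generalization bound. They also conjecture that finite spaces and deterministic labels are unnecessary. We answer all three questions. Our contributions are:

- We prove a quantitative version of the theorem in terms of its own minimality term, with a matching lower bound (Theorem 1).
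- We prove that the empirical minimality term bounds the generalization gap, and is in turn bounded by it (Theorem 2).
- We bound the excess risk of every ERM on general spaces with noisy labels, at the optimal rate (Theorem 3). A version with a slower rate covers unmodified softmax networks (Proposition 1).
- We show that the assumptions of [1] alone imply no rate. We also show that the exact theorem fails under label noise, and that it extends to uncountable spaces for separable families closed under noisy relabeling, but not in general (Proposition 2).

## 2 Problem Statement and Background

Appendices A and B collect notation and assumptions, and Appendix C contains all proofs. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

### 2.1 Problem Set-Up: The Two-Player Game

We use the game of [1]. Labels take $K\ge2$ values. A predictor $f\in\mathcal V$ maps a representation $z$ to a distribution $f[z]$ over labels. Bob fixes an encoder $P_{Z|X}$. Alice then draws $M$ i.i.d. examples and picks any ERM. We write $(X_y,Z_y)$ for $(X,Z)$ conditioned on $Y=y$.

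The *error* of $f$, on class $y$ and overall, is
$$L_y(f)=\mathbb E\big[1-f[Z_y](y)\big],\qquad L(f)=\sum_y P_Y(y)L_y(f).$$
The error is at most the log-loss risk, and one vanishes exactly when the other does. Predicting the most likely label fails with probability at most $2L(f)$. We study the error and bounded losses because an ERM can have infinite log-loss risk however close $Z$ is to minimal (Appendix C.3).

### 2.2 $\mathcal V$-information and $\mathcal V$-minimality

For a label-valued variable $N$, the $\mathcal V$-information [3] is
$$I_{\mathcal V}(Z\to N)=H(N)-\inf_{f\in\mathcal V}\mathbb E\big[-\log f[Z](N)\big].$$
Let $t$ assign an independent uniform label to each input, and set
$$\varepsilon_y=\mathbb E_t\,I_{\mathcal V}\big(Z_y\to t(X_y)\big).$$
The minimality term of [1] is the average of $\varepsilon_y$ over $y$. A representation is $\mathcal V$-sufficient if it maximizes $I_{\mathcal V}(Z\to Y)$.

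Theorem 1 of [1] assumes finite spaces, deterministic labels, an example from every class, and the conditions on $\mathcal V$ recalled in Appendix B. It states that if $Z$ is $\mathcal V$-sufficient and every $\varepsilon_y$ is zero, then every ERM has zero risk.

### 2.3 Channel-Closed Families

**Definition 1.** A family $\mathcal V$ is **channel-closed** if, for every $f\in\mathcal V$ and every $K\times K$ stochastic matrix $W$, it contains the predictor $Wf[z](k)=\sum_jW(k|j)f[z](j)$.

This is a stronger, quantitative form of the monotonic biasing assumption of [1]. Some strengthening is necessary (Proposition 2). It does not restrict Alice: any family has a *closure* $\{Wf\}$, obtained by appending a stochastic matrix to the output, and it suffices to measure minimality with that closure.

## 3 Methods

### 3.1 Approximate $\mathcal V$-minimality and Generalization

Fix a class $y$, and let $x_1,\dots,x_m$ be i.i.d. from $P_{X|y}$. Let $\hat L_y(f)=\frac1m\sum_i\mathbb E_{z\sim P_{Z|x_i}}[1-f[z](y)]$. The expected test error of the worst predictor with training error at most $\eta$ is
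$$\mathrm{Err}_m(\eta)=\mathbb E\,\sup\{L_y(f): f\in\mathcal V,\ \hat L_y(f)\le\eta\}.$$

**Theorem 1.** *Let $\mathcal X$ be countable, $\mathcal V$ channel-closed, $m\ge3$ and $\eta\ge0$.*

*(a) Let $\mu(\tau)$ be the $P_{X|y}$-mass of the inputs with $P_{X|y}(x)<\tau$. For every $\tau\in(0,1/m]$,*
$$\mathrm{Err}_m(\eta)\lesssim\eta+\mu(\tau)+\frac{\varepsilon_y}{(m\tau)^2}.$$

*(b) Let $K=2$, and let $P_{X|y}$ be uniform on $n\ge2m$ inputs. The supremum of $\mathrm{Err}_m(\eta)$ over all encoders and channel-closed families with $\varepsilon_y\le\varepsilon$ is*
$$\Theta\Big(\min\Big\{1,\ \eta+\frac{\varepsilon n^2}{m^2}\Big\}\Big).$$
*The lower bound holds with deterministic labels and a $\mathcal V$-sufficient $Z$.*

For channel-closed families, this contains the theorem of [1]. Take $\varepsilon_y=\eta=0$, $m=3$ and $\tau\to0$. Every sample $(x,x,x)$ in the support has positive probability, so a predictor that is perfect on one input is perfect on its whole class.

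For an arbitrary distribution on $n$ inputs, $\mu(\tau)\le n\tau$. Optimizing $\tau$ gives $\mathrm{Err}_m(\eta)\lesssim\eta+\varepsilon_y+(\varepsilon_yn^2/m^2)^{1/3}$.

### 3.2 Empirical $\mathcal V$-minimality and the Generalization Gap

By Theorem 1(b), a guarantee based on $\varepsilon_y$ must depend on the size of the input space. The quantity computed by the DIB algorithm avoids this dependence.

From now on, $\mathcal X$ and $\mathcal Z$ are Polish spaces and labels may be noisy. For each of the $m$ training examples of class $y$, draw one $z_i\sim P_{Z|x_i}$ and one independent uniform label $N_i$. Set
$$\hat\varepsilon_y=\hat H(N)-\inf_{f\in\mathcal V}\frac1m\sum_{i=1}^m-\log f[z_i](N_i),$$
where $\hat H(N)$ is the empirical entropy of the $N_i$. Up to a term that does not depend on the encoder, this is what one minimality head of [1] computes.

Let $\Delta(f)=\big|\mathbb E f[Z_y](y)-\frac1m\sum_if[z_i](y)\big|$ be the gap between test and training error, and let $v(f)=\operatorname{Var}f[Z_y](y)$. The largest normalized gap is
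$$G_y=\sup_{f\in\mathcal V}\frac{\Delta(f)^2}{v(f)+\Delta(f)},\qquad\text{with }0/0=0.$$
Up to a constant factor, $G_y$ is the least $r$ such that $\Delta(f)\le\sqrt{r\,v(f)}+r$ for all $f$.

**Theorem 2.** *Let $\mathcal V$ be channel-closed and separable. Given that class $y$ has $m\ge1$ examples, with probability at least $1-\delta$,*
$$G_y\lesssim\hat\varepsilon_y+\frac{\log(K/\delta)}m\qquad\text{and}\qquad\hat\varepsilon_y\lesssim K^3\Big(G_y+\frac{\log(K/\delta)}m\Big).$$

Both inequalities hold for each individual distribution, encoder and family. For fixed $K$, approximate empirical minimality is therefore necessary as well as sufficient for all predictors to generalize on each class.

### 3.3 Guarantees for Every ERM

Alice may now use any subfamily $\mathcal V_A\subseteq\mathcal V$ and any loss $\phi(1-f[z](y))$, where $\phi$ is $\Lambda$-Lipschitz, $\phi(0)=0$ and $\phi(u)\ge u$. This covers the error, with $\Lambda=1$. It also covers the log loss when her predicted probabilities are at least $\alpha$, with $\Lambda=1/\alpha$.

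Let $R$ be the risk and $R_0=\inf_{f\in\mathcal V_A}R(f)$. The empirical risk $\hat R$ and training error $\hat L$ may either use the sampled $z_i$ or average over the encoder. With $M_y$ examples in class $y$, set
$$\hat\varepsilon=\sum_y\frac{M_y}M\,\hat\varepsilon_y,\qquad\hat r=\hat\varepsilon+\frac{K\log(K/\delta)}M.$$

**Theorem 3.** *Let $\mathcal V$ be channel-closed and separable.*

*(a) With probability at least $1-\delta$, every $f\in\mathcal V$ satisfies $L(f)\le2\hat L(f)+C\hat r$, and every ERM $\hat f$ over $\mathcal V_A$ satisfies*
$$R(\hat f)-R_0\lesssim\Lambda\sqrt{R_0\,\hat r}+\Lambda^2\hat r.$$

*(b) Let $K=2$ and $\phi(u)=u$. For all $\theta\in[0,1/4]$ and $r\in[1/M,1/64]$, there is a problem with $R_0=\theta$ in which, with probability at least $1/2$, we have $\hat\varepsilon\lesssim r$ and some ERM has $R(\hat f)-R_0\ge\sqrt{\theta r}+r$.*

Training error is at most training log loss. So every log-loss ERM over $\mathcal V$ satisfies
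$$L(\hat f)\lesssim\hat H_{\mathcal V}(Y|Z)+\hat\varepsilon+\frac{K\log(K/\delta)}M,$$
where $\hat H_{\mathcal V}(Y|Z)$ is the smallest training log loss. The first two terms are the empirical DIB objective with $\beta=1$, up to an additive constant and the weighting of classes. The objective thus bounds the test error of every ERM.

**Case study: neural networks.** Softmax networks are closed under changes of temperature. This already gives a square-root bound, with no change to the minimality heads.

**Proposition 1.** *Let $\mathcal V_A$ and $\mathcal V$ be separable, with $-\log f[z](k)\le\Gamma$ for all $f\in\mathcal V_A$, $z$ and $k$. Suppose $\mathcal V$ contains the constant predictors and all $f_\lambda[z](k)\propto f[z](k)^\lambda$ with $f\in\mathcal V_A$ and $\lambda\in[0,1]$. For the log loss, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal V_A}|R(f)-\hat R(f)|\lesssim K\Gamma\sqrt{\hat\varepsilon+K^2\log(K/\delta)/M}.$$

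## 4 Limits of the Exact Theorem

The next result explains the form of our assumptions and settles the two conjectures in Appendix B of [1]. On an uncountable space, exact minimality means that $I_{\mathcal V}(Z_y\to t(X_y))=0$ for all $y$ and all measurable $t$.

**Proposition 2.**

- **(a) Monotonic biasing gives no rate.** *For each $m$ there is a finite problem with deterministic labels and a fixed encoder with the following property. For every $\kappa>0$, some family satisfying the assumptions of [1] makes $Z$ sufficient with all $\varepsilon_y\le2\kappa$, yet every dataset with $m$ examples per class has an ERM of error at least $1/4$.*
- **(b) Uncountable spaces.** *Let $\mathcal V$ be channel-closed and contain a predictor of zero risk, and let $Z$ be exactly minimal. If $\mathcal V$ is separable, then almost surely, whenever all classes are sampled, every ERM has zero risk. Without separability, every dataset can have an ERM of error $1$.*
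- **(c) Noisy labels.** *An ERM on a $\mathcal V$-minimal $\mathcal V$-sufficient representation need not attain the best achievable risk.*

## 5 Other Related Work

**Information bottlenecks.** Generalization bounds for representations have been proved in terms of Shannon information [4, 5] and description length [6]. Lyu et al. [7], building on conditional mutual information [8], measure how recognizable the training representations are. None of these bounds is in terms of $\mathcal V$-minimality, and we know of no earlier bound in terms of $\varepsilon_y$ or $\hat\varepsilon_y$.

**Random labels and localization.** Bounding risk by the fit to random labels goes back to Rademacher penalties [9, 10], and random-label heads have recently been used to study memorization [11]. Lemmas 2 and 3 and the peeling in Theorem 3 adapt the standard theory of local Rademacher complexities [12, 13]. The linear-minus-quadratic process in Lemma 1 is an offset process in the sense of Liang et al. [14]; see also [15]. Proposition 1 adapts Maurer's vector contraction argument [16]. What we add is the two-sided link between these tools and $\mathcal V$-information, the coupling behind Theorem 1, and the lower bounds.

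## 6 Conclusion and Future Work

Approximate $\mathcal V$-minimality controls every ERM. The population term does so with an unavoidable dependence on the number of inputs. The empirical term has no such dependence and is equivalent to the normalized generalization gap.

We have not optimized constants, and we do not claim that the dependence on $K$ or $\Lambda$ is sharp. As in the two-player game, the encoder must be independent of the sample on which $\hat\varepsilon$ is computed. Conditions under which one sample can serve both purposes would be valuable.

## Broader Impact

Our bounds assume that the minimality heads are optimized exactly. An undertrained head underestimates $\hat\varepsilon$, so its output should not be treated as a guarantee.

## A Notation

Logarithms are natural. The letters $C,C_1,C_2\ge1$ denote universal constants, and $C$ may change between lines. The variables $\sigma_i$ and $\sigma_x$ are i.i.d. uniform signs. A classifier with values in the label set is viewed as a predictor that outputs point masses.

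When a class $y$ is fixed, $P$ is the law of $Z_y$, and $P_j$ is the empirical measure of $j$ i.i.d. draws from $P$. We write $Pu=\int u\,dP$, $p_x=P_{X|y}(x)$ and $\bar u(x)=\mathbb E_{z\sim P_{Z|x}}u(z)$.

## B Assumptions

**Separability.** A family is separable if it has a countable subfamily such that every member is a pointwise limit of a sequence from it. This holds when $\mathcal Z$ is countable, and for networks that are continuous in finitely many parameters. It passes to the closure, and it lets us treat the suprema in Appendices C.4–C.6 as countable.

**Assumptions of [1].** There, $\mathcal V$ is invariant under label permutations, contains all constants, and contains a predictor that gives each label probability one somewhere. It also permits *monotonic biasing*: any value $f[z](y)$ can be moved to any $p$ while preserving, for each label, the order of the predictions across representations. We read this with $p\in(0,1)$, since it cannot hold at $p=0$ for a nonconstant predictor.

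Channel closure implies permutation invariance and the presence of constants. It also implies monotonic biasing: use $\lambda f+(1-\lambda)q$ with a small $\lambda>0$ and a suitable constant $q$.

## C Theoretical Results and Proofs

### C.1 Background

We use three standard facts about countable classes of bounded functions.

- **Symmetrization** [17, Lemma 6.3]. We have $\mathbb E\sup_g|(P_j-P)g|\le2\,\mathbb E\sup_g|\frac1j\sum_i\sigma_ig(z_i)|$, and likewise without absolute values. If every $Pg=0$, then also $\mathbb E\sup_g|\frac1j\sum_i\sigma_ig(z_i)|\le2\,\mathbb E\sup_g|P_jg|$.
- **Contraction** [17, Theorem 4.12]. If $\phi$ is $\Lambda$-Lipschitz and $\phi(0)=0$, then $\mathbb E\sup_g|\sum_i\sigma_i\phi(g(z_i))|\le2\Lambda\,\mathbb E\sup_g|\sum_i\sigma_ig(z_i)|$.
- **Talagrand's inequality** (from [18, Theorems 1.1(c) and 1.2(c)]). Suppose $|g|\le b$ and $\operatorname{Var}g\le v$ for all $g$, and let $S=\sup_g|(P_j-P)g|$. With probability at least $1-2e^{-\ell}$,
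$$|S-\mathbb ES|\le\tfrac12\mathbb ES+C\big(\sqrt{v\ell/j}+b\ell/j\big).\tag{T}$$

### C.2 From Correlation to $\mathcal V$-information

Let $\mathcal V$ be channel-closed, and let $\mathcal U=\{1-f[\cdot](y):f\in\mathcal V\}$. For $u\in\mathcal U$ and label distributions $q_0,q_1$,
$$(1-u)q_0+uq_1\in\mathcal V.\tag{1}$$
To see this, take $W(\cdot|y)=q_0$ and $W(\cdot|j)=q_1$ for $j\ne y$. It follows that $\mathcal U$ does not depend on $y$ and contains every coordinate $f[\cdot](k)$. It is also closed under $u\mapsto1-u$ and under $u\mapsto\lambda u$ for $\lambda\in[0,1]$.

Fix a function $s$ that equals $+1$ on $\lfloor K/2\rfloor$ labels, $-1$ on as many others, and $0$ on the remaining label if $K$ is odd.

**Lemma 1.** *(a) For any joint law of $(Z,N)$ and any $u\in\mathcal U$,*
$$4I_{\mathcal V}(Z\to N)\ge\operatorname{Cov}(s(N),u(Z))-\operatorname{Var}u(Z).$$
*(b) If $\mathcal X$ is countable, then*
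$$9\varepsilon_y\ge\mathbb E\sup_{u\in\mathcal U}\Big\{\sum_xp_x\sigma_x(\bar u(x)-Pu)-\operatorname{Var}_Pu\Big\}.$$

*Proof.* (a) Let $q$ be the law of $N$. Define
$$g[z](k)=q(k)(1+w(z,k)),\qquad w(z,k)=\tfrac14\big(s(k)-\mathbb Es(N)\big)\big(u(z)-\mathbb Eu(Z)\big).$$
For every value of $u(z)$ in $[0,1]$, we have $|w|\le1/2$ and $g[z]$ is a distribution. Since $g$ is affine in $u$, (1) gives $g\in\mathcal V$. Using $\log(1+w)\ge w-w^2$ for $|w|\le1/2$,
$$I_{\mathcal V}(Z\to N)\ge\mathbb E\log(1+w(Z,N))\ge\tfrac14\operatorname{Cov}(s(N),u(Z))-\tfrac14\operatorname{Var}u(Z).$$

(b) For $N=t(X_y)$, the covariance is $\sum_xp_x\,s(t(x))(\bar u(x)-Pu)$. The variables $s(t(x))$ are distributed as $\sigma_x\xi_x$, where the $\xi_x$ are independent Bernoulli variables of mean $\kappa=2\lfloor K/2\rfloor/K\ge2/3$.

Take the supremum over $u$ in (a) and average over $t$. Jensen's inequality lets us replace each $\xi_x$ by $\kappa$. Substituting $\kappa u$ for $u$ then shows that $4\varepsilon_y$ is at least $\kappa^2$ times the stated expectation, which is nonnegative. ∎

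### C.3 Proof of Theorem 1

#### Proof Intuition

We couple a uniformly random labeling with the training set, so that sampled inputs lean towards one sign and the others lean slightly towards the opposite sign. An overfitting predictor then correlates with the labeling, and Lemma 1 turns this correlation into information. The resulting bound is weighted by the square of a random sample size. Removing the weight costs two extra training examples.

#### Formal Proof of (a)

**Step 1: cells.** Split each input with $p_x\ge\tau$ into $\lfloor p_x/\tau\rfloor$ *heavy* cells of equal mass $p_c\in[\tau,2\tau)$. Every other input is a single *light* cell. We sample inputs by sampling cells, and write $\bar u(c)$ for the value of $\bar u$ at the input of $c$. For a finite set $S$ of cells, let
$$F(S)=\sup\Big\{Pu:u\in\mathcal U,\ \sum_{c\in S}\bar u(c)\le m\eta\Big\}.$$
Then $F$ is nonnegative and nonincreasing in $S$. If $S_j$ is the set of cells seen in the first $j$ draws, then $\mathrm{Err}_m(\eta)\le\mathbb EF(S_m)$.

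**Step 2: weights.** Let $T$ be an independent Poisson variable of mean $\nu=(m-2)/2\in[m/6,m/2]$, and let $S=S_T$. The events $\{c\in S\}$ are independent, with probabilities $\pi_c=1-e^{-\nu p_c}$. For heavy cells $\nu p_c\le1$, so $\pi_c\ge\nu p_c/2\ge mp_c/12$.

Set $\omega_c=\mathbf 1[c\in S]/\pi_c$ for heavy cells and $\omega_c=1$ for light cells. These weights are independent, have mean one, and lie in $[0,b]$ with $b=12/(m\tau)$. The same holds for the weights $\omega_x=\sum_{c\subseteq x}p_c\omega_c/p_x$. Put $\Omega=\sum_cp_c\omega_c$, so that $\Omega\in[0,b]$ and $\mathbb E\Omega=1$. Every $u$ that is feasible for $F(S)$ satisfies
$$\sum_cp_c\omega_c\bar u(c)\le12\eta+\mu(\tau)=:\eta'.\tag{2}$$

**Step 3: coupling.** Given $S$, draw independent signs $\sigma_x$ with means $(1-\omega_x)/b\in[-1,1]$. The $\omega_x$ are independent with mean one, so unconditionally these signs are i.i.d. uniform. Apply Lemma 1(b), Jensen's inequality given $S$, and the identity $\sum_xp_x(\bar u(x)-Pu)=0$. This gives
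$$9\varepsilon_y\ge\mathbb E\sup_{u\in\mathcal U}\Big\{\frac1b\Big(\Omega\,Pu-\sum_cp_c\omega_c\bar u(c)\Big)-\operatorname{Var}_Pu\Big\}.$$
For $u$ feasible for $F(S)$, evaluate the braces at $\lambda u$ with $\lambda=\Omega/(2b)\le1/2$. By (2) and $\operatorname{Var}_Pu\le Pu$, the value is at least $(\Omega^2Pu-2\Omega\eta')/(4b^2)$. Hence
$$\mathbb E[\Omega^2F(S)]\le36b^2\varepsilon_y+2\eta'.\tag{3}$$

**Step 4: removing $\Omega^2$.** For all cells $c,c'$,
$$\mathbb E[\omega_c\omega_{c'}F(S)]\ge\mathbb EF(S\cup\{c,c'\}).$$
For distinct heavy cells this is an equality, by independence. A repeated heavy cell contributes an extra factor $1/\pi_c\ge1$. Light cells are handled by the monotonicity of $F$.

Multiply by $p_cp_{c'}$ and sum over $c,c'$:
$$\mathbb E[\Omega^2F(S)]\ge\mathbb EF(S_{T+2})\ge\Pr(T\le m-2)\,\mathbb EF(S_m)\ge\tfrac12\mathbb EF(S_m).$$
The last step is Markov's inequality. With (3), we obtain $\mathrm{Err}_m(\eta)\le48\eta+4\mu(\tau)+72b^2\varepsilon_y$. ∎

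#### Formal Proof of (b)

The upper bound is (a) with $\tau=1/n$. A constant predictor shows that $\mathrm{Err}_m(\eta)\ge\min\{1,\eta\}$.

For the remaining term, let $X$ be uniform on $\{0,1\}\times[n]$, with $Y$ its first coordinate. Let $Z=(X,B)$, where $B$ is an independent Bernoulli variable of mean $\gamma\in(0,1/2]$. Let $h^*(Z)=Y$. For each $S\subset\mathcal X$ with at most $m$ inputs per class, let
$$h_S(Z)=Y\oplus\big(B\cdot\mathbf 1[X\notin S]\big).$$
Let $\mathcal V$ be the closure of these classifiers. Since $h^*$ has zero risk, $Z$ is $\mathcal V$-sufficient. If $S$ is the set of training inputs, then $h_S$ has zero training loss, infinite log-loss risk, and $L_y(h_S)\ge\gamma/2$.

It remains to bound $\varepsilon_y$. On class $y$, every predictor is a function of some $h_S$, so $I_{\mathcal V}(Z_y\to N)\le\max_SI(h_S(Z_y);N)$. Suppose the labeling gives label $k$ to $n_k$ inputs of the class, of which $d_k\le m$ lie in $S$. Given $N=k$, the classifier $h_S$ errs with probability $\gamma(1-d_k/n_k)$.

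Mutual information is at most the average KL divergence to any fixed law, and KL divergence is at most $\chi^2$ divergence. Taking Bernoulli$(\gamma)$ as the fixed law of the error indicator,
$$I(h_S(Z_y);N)\le\sum_{k:n_k\ge1}\frac{n_k}n\cdot\frac{(\gamma d_k/n_k)^2}{\gamma(1-\gamma)}\le\frac{2\gamma m^2}n\sum_{k=0}^1\frac2{n_k+1}.$$
Each $n_k$ is Binomial$(n,1/2)$, so $\mathbb E[1/(n_k+1)]\le2/n$. Thus $\varepsilon_y\le16\gamma m^2/n^2$. Choose $\gamma=\min\{1/2,\ \varepsilon n^2/(16m^2)\}$. ∎

### C.4 Proof of Theorem 2

#### Lemmas for Theorem 2

We compare both $G_y$ and $\hat\varepsilon_y$ with one deterministic radius. Let $\mathcal H=\{u-Pu:u\in\mathcal U\}$. Its members are bounded by $1$, and it is closed under multiplication by scalars in $[-1,1]$. Define
$$\mathcal H(r)=\{h\in\mathcal H:Ph^2\le r\},\qquad\psi_j(r)=\mathbb E\sup_{h\in\mathcal H(r)}P_jh,\qquad r_j=\inf\{r>0:\psi_j(r)\le r\}\le1.$$
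By rescaling, $\psi_j(r)/\sqrt r$ is nonincreasing. Therefore
$$\psi_j(r)\le\sqrt{r\rho}\quad\text{whenever }r\ge\rho>r_j.\tag{4}$$
By Jensen's inequality, $j\psi_j(r)$ is nondecreasing in $j$. For $j\le m$, $\rho>r_m$ and $r=(m/j)^2\rho$, we get $\psi_j(r)\le(m/j)\sqrt{r\rho}=r$. Thus
$$r_j\le(m/j)^2r_m\quad\text{for }j\le m.\tag{5}$$

**Lemma 2.** *Let $\ell\ge1$ and $\rho=r_j+\ell/j$. With probability at least $1-4e^{-\ell}$, all $h\in\mathcal H$ satisfy*
$$|P_jh|\lesssim\sqrt{\rho Ph^2}+\rho,\qquad\tfrac12Ph^2-C\rho\le\operatorname{Var}_{P_j}h\le\tfrac32Ph^2+C\rho.$$

*Proof.* By (4) and (T), $\sup_{\mathcal H(\rho)}|P_jh|\lesssim\rho$. If $Ph^2>\rho$, apply this to $h\sqrt{\rho/Ph^2}$. This proves the first claim.

For $r\ge\rho$, symmetrization and contraction give $\mathbb E\sup_{\mathcal H(r)}|(P_j-P)h^2|\lesssim\psi_j(r)\le\sqrt{r\rho}$. Also $\operatorname{Var}(h^2)\le r$ on $\mathcal H(r)$. By (T), this supremum is at most $C\sqrt{r\rho}$, which equals $r/2$ for $r=4C^2\rho$. Rescaling gives
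$$|(P_j-P)h^2|\le\tfrac12Ph^2+2C^2\rho\quad\text{for all }h\in\mathcal H.$$
Finally, the first claim and $|h|\le1$ give $(P_jh)^2\lesssim\rho$. ∎

**Lemma 3.** *Let $\ell\ge1$. With probability at least $1-Ce^{-\ell}$, we have $r_m\lesssim\min\{G_y,\hat\varepsilon_y\}+\ell/m$.*

*Proof.* We may assume $r_m\ge A\ell/m$ for a large universal constant $A$. Let $r=r_m/2$. Then $\psi_m(r)>r$ and $r_m+\ell/m\le4r$.

For large $A$, (T) gives an $h\in\mathcal H(r)$ with $P_mh\ge r/4$. Hence $G_y\ge(r/4)^2/(r+r/4)=r/20$.

Next, Jensen's inequality as in Lemma 1(b), followed by symmetrization, gives
$$\mathbb E\sup_{h\in\mathcal H(r)}\frac1m\sum_is(N_i)h(z_i)\ge\tfrac23\cdot\tfrac12\,\psi_m(r)\ge r/3.$$
For large $A$, (T) gives an $h=u-Pu\in\mathcal H(r)$ with $\frac1m\sum_is(N_i)h(z_i)\ge r/8$. By Lemma 2, $|P_mh|\le C_1r$ and $\operatorname{Var}_{P_m}h\le C_1r$, with $C_1$ independent of $A$. By Hoeffding's inequality and $r_m\le1$,
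$$\Big|\frac1m\sum_is(N_i)\Big|\le\sqrt{2\ell/m}\le\sqrt{2/A}.$$
So for large $A$, the empirical covariance of $s(N)$ and $u$ is at least $r/16$.

Apply Lemma 1(a) to the empirical law of $(z_i,N_i)$ and to $\lambda u$, with $\lambda=1/(32C_1)$. This gives $4\hat\varepsilon_y\ge\lambda r/16-\lambda^2C_1r\gtrsim r$. ∎

#### Formal Proof

Let $\rho=r_m+\ell/m$. The first claim of Lemma 2 implies that each $f$ has either $\Delta(f)\lesssim\rho$ or $\Delta(f)^2\lesssim\rho\,v(f)$. Thus $G_y\lesssim\rho$, and Lemma 3 gives $G_y\lesssim\hat\varepsilon_y+\ell/m$.

For the converse, first suppose $m<8K\ell$. Then $\hat\varepsilon_y\le\log K\le8K^2\ell/m$, as required. Otherwise, by Chernoff's bound, every label $k$ occurs $m_k\ge m/(2K)$ times among the $N_i$, except with probability $Ke^{-\ell}$. Condition on such labels. Let $q_k=m_k/m$, and let $P^{(k)}$ be the empirical measure of the $z_i$ with $N_i=k$.

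For $a\in[0,1]$ and $q\in(0,1]$,
$$q\log(a/q)\le(a-q)-\tfrac12(a-q)^2,$$
because $a-q-q\log(a/q)=\int_q^a\frac{w-q}w\,dw$ and $w\le1$. Write $f_k=f[\cdot](k)\in\mathcal U$. Since $\sum_kq_k=1=\sum_kPf_k$,
$$\hat\varepsilon_y=\sup_f\sum_kq_kP^{(k)}\log\frac{f_k}{q_k}\le\sup_f\sum_k\Big[(P^{(k)}-P)f_k-\tfrac12\operatorname{Var}_{P^{(k)}}f_k\Big].$$
Apply Lemma 2 to each $P^{(k)}$. By (5), its radius $\rho_k=r_{m_k}+\ell/m_k$ is at most $4K^2\rho$. With $v=\operatorname{Var}_Pf_k$, the $k$th bracket is at most $C\sqrt{\rho_kv}+C\rho_k-v/4\lesssim\rho_k$. Hence $\hat\varepsilon_y\lesssim K^3\rho$, and Lemma 3 gives $\hat\varepsilon_y\lesssim K^3(G_y+\ell/m)$.

The total failure probability is at most $CKe^{-\ell}$. Take $\ell=\log(CK/\delta)\lesssim\log(K/\delta)$. ∎

### C.5 Proof of Theorem 3

#### Formal Proof of (a)

**One class.** Condition on the true labels, and fix $\lambda\in(0,1]$, which may depend on them. Consider a class with $m=M_y\ge1$, and let $\rho_y=r_m+\ell/m$, where $r_m$ is the radius of that class. For $j\ge0$, set $a_j=2^j\rho_y/\lambda^2$.

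If $Pu\le a_j$, then $Pu^2\le a_j$. Use symmetrization and contraction, then write $u=(u-Pu)+Pu$ and apply (4):
$$\mathbb E\sup_{Pu\le a_j}|(P_m-P)\phi(u)|\lesssim\Lambda\Big(\psi_m(a_j)+\frac{\min\{a_j,1\}}{\sqrt m}\Big)\lesssim\Lambda\sqrt{a_j\rho_y}.$$
These losses are bounded by $\Lambda$ and have variance at most $\Lambda^2a_j$. Averaging over the encoder increases neither the expected supremum nor the variance, so the argument covers both forms of empirical risk.

By (T) with $2^j\ell$ in place of $\ell$, the supremum is at most $C\Lambda\lambda a_j$. This holds for all $j$ at once, except with probability $4e^{-\ell}$. The least $j$ with $Pu\le a_j$ has $a_j\le2Pu+\rho_y/\lambda^2$. So the class-conditional risks of every $f\in\mathcal V$ satisfy
$$|R_y(f)-\hat R_y(f)|\lesssim\Lambda\big(\lambda L_y(f)+\rho_y/\lambda\big).$$

**All classes.** By Bernstein's inequality, except with probability $2Ke^{-\ell}$,
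$$|M_y/M-P_Y(y)|\lesssim\lambda P_Y(y)+\ell/(\lambda M)\quad\text{for all }y\text{ and all }\lambda\in(0,1].$$
Let $r^\circ=\sum_y(M_y/M)\rho_y+K\ell/M$, which depends only on the true labels. Sum the class bounds with weights $M_y/M$, and use $R_y\le\Lambda L_y\le\Lambda$. For all $f\in\mathcal V$ we obtain
$$|R(f)-\hat R(f)|\le C_2\Lambda\big(\lambda L(f)+r^\circ/\lambda\big).\tag{6}$$

Taking $\phi(u)=u$ and $\lambda=1/(2C_2)$ gives $L(f)\le2\hat L(f)+Cr^\circ$.

For the excess risk, take $\lambda=\min\{1/(2C_2\Lambda),\sqrt{r^\circ/R_0}\}$. Apply (6) to $\hat f$ and to predictors in $\mathcal V_A$ whose risk tends to $R_0$. Since $L\le R$, the excess $D=R(\hat f)-R_0$ satisfies
$$D\le D/2+2C_2\Lambda(\lambda R_0+r^\circ/\lambda).$$
Hence $D\lesssim\Lambda\sqrt{R_0r^\circ}+\Lambda^2r^\circ$.

Finally, take $\ell=\log(CK/\delta)$. Lemma 3, applied in each class, gives $r^\circ\lesssim\hat r$, and the total failure probability is at most $\delta$. ∎

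#### Formal Proof of (b)

Let $\gamma=\sqrt{\theta r}+r$. Then $1/M\le\gamma\le1/4$ and $\gamma^2\le2r(\theta+\gamma)$. Let $Y$, $\xi$ and $J$ be independent and uniform on $\{0,1\}$, $[0,1]$ and $[n]$, respectively. Set $Z=X=(A,B,J)$, where
$$A=Y\oplus\mathbf 1[\xi\le\theta],\qquad B=Y\oplus\mathbf 1[\xi\le\theta+\gamma].$$
Let $\mathcal V_A$ consist of the classifier $A$ and the classifiers $B_S=B\oplus\mathbf 1[J\in S]$ with $|S|\le d=\lceil8\gamma M\rceil$. Let $\mathcal V$ be its closure.

Choose $n$ so large that $d/n\le\gamma/2$ and the sampled values of $J$ are distinct with probability at least $7/8$. On either class, $A$ has error $\theta$ and each $B_S$ has error in $[\theta+\gamma,5/8]$. Thus $R_0=\theta$.

By Markov's inequality, with probability at least $7/8$ there are at most $d$ training points where $B$ errs and $A$ does not. When the values of $J$ are distinct, correcting these points gives a $B_S$ with the same training error as $A$. So some $B_S$ is an ERM, and its excess risk is at least $\gamma$.

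It remains to bound $\hat\varepsilon$. Since $M\ge64$, both $M_y\ge M/4$ with probability at least $7/8$. On a class, each $u\in\mathcal U$ is an affine function, with slope in $[-1,1]$, of the error indicator of a member of $\mathcal V_A$. So $G_y$ is attained on $\mathcal V_A$. We have $v(B_S)\gtrsim\theta+\gamma\ge v(B)$ and
$$\Delta(B_S)\le\Delta(B)+d/M_y+d/n\lesssim\Delta(B)+\gamma.$$
Therefore
$$G_y\lesssim\frac{\gamma^2}{\theta+\gamma}+\frac{\Delta(A)^2}{v(A)}+\frac{\Delta(B)^2}{v(B)}.$$
Given the labels, each of the last two terms has mean at most $1/M_y$. Markov's inequality and Theorem 2 now give $\hat\varepsilon\lesssim r$, outside a further event of probability $1/8$. The four failure probabilities sum to at most $1/2$. ∎

### C.6 Proof of Proposition 1

For $f\in\mathcal V_A$ and each example $i$, let $w_{f,i}(k)=\log f[z_i](k)$. Let $\tilde w_{f,i}$ be $w_{f,i}$ minus its average over $k$, and set $\Xi=\sup_f\frac1M\sum_i\tilde w_{f,i}(N_i)$.

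**The gap is controlled by $\Xi$.** We claim that
$$\mathbb E\sup_f\frac1M\sum_i\sigma_iw_{f,i}(y_i)\le K\,\mathbb E\,\Xi.$$
We replace the summands one at a time, conditioning on all other variables. Drop the index $i$, and let $\Psi(f)$ collect the other summands. Then
$$\mathbb E_\sigma\sup_f\{\sigma w_f(y)+\Psi(f)\}=\tfrac12\sup_{f,g}\{w_f(y)-w_g(y)+\Psi(f)+\Psi(g)\}.$$
Fix $f,g$ and let $e=w_f-w_g$. Both are log-probability vectors, so $\min e\le0$ and $e(y)\le\max e-\min e$. Using $\max\{a,b\}=(a+b+|a-b|)/2$, there is a number $c$ such that
$$\mathbb E_N\max_{h\in\{f,g\}}\{K\tilde w_h(N)+\Psi(h)\}=\tfrac12\Big(\Psi(f)+\Psi(g)+\sum_k|e(k)+c|\Big).$$
The last sum is at least $\max e-\min e$, which proves the claim.

Apply symmetrization to each one-sided gap, and McDiarmid's inequality to these gaps and to $\Xi$. Except with probability $Ce^{-\ell}$,
$$\sup_f|R(f)-\hat R(f)|\lesssim K\big(\Xi+C\Gamma\sqrt{\ell/M}\big).$$

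**$\Xi$ is controlled by $\hat\varepsilon$.** Hoeffding's lemma gives $\log(Kf_\lambda[z_i](N_i))\ge\lambda\tilde w_{f,i}(N_i)-\lambda^2\Gamma^2/8$. Let $\hat q_y$ be the empirical law of the random labels in class $y$. For all $\lambda\in[0,1]$,
$$\lambda\Xi-\lambda^2\Gamma^2/8\le\hat\varepsilon+\sum_y\frac{M_y}M\big(\log K-H(\hat q_y)\big).$$
Except with probability $Ke^{-\ell}$, every class satisfies
$$\log K-H(\hat q_y)\le K\|\hat q_y-\mathrm{unif}\|_2^2\lesssim K\ell/M_y.$$
Here we used the $\chi^2$ bound and McDiarmid's inequality for the norm, whose mean is at most $M_y^{-1/2}$.

So $\lambda\Xi-\lambda^2\Gamma^2/8\lesssim r'$, where $r'=\hat\varepsilon+K^2\ell/M$. If $r'\le\Gamma^2$, take $\lambda=\sqrt{r'}/\Gamma$ to get $\Xi\lesssim\Gamma\sqrt{r'}$. Otherwise the proposition is trivial, since the gap is at most $\Gamma$ and $\Gamma\ge\log2$. Take $\ell=\log(CK/\delta)$. ∎

### C.7 Proof of Proposition 2

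**(a)** Use the problem from the proof of Theorem 1(b), with $n=2m$ and $\gamma=1/2$. Let $\mathcal V$ consist of $h^*$, the $h_S$, their label swaps, and all predictors $g$ with $|g[z](1)-g[z'](1)|\le\kappa$ for all $z,z'$. The last group contains $\lambda f+(1-\lambda)q$ for every $f$, every constant $q$ and every $\lambda\le\min\{\kappa,1\}$. So the assumptions of [1] hold. As before, $Z$ is sufficient, and some $h_S$ is an ERM of error at least $1/4$.

Now consider any labeling $N$ of a class. The classifier $h^*$ is constant on the class. Each $h_S$ has infinite loss, because it outputs a random label at any input outside $S$. The same holds for their swaps.

Every remaining $g$ satisfies $g[z](k)\le q(k)+\kappa$, where $q=g[z_0]$ for a fixed $z_0$. Since $(q+\kappa)/(1+2\kappa)$ is a distribution, the loss of $g$ is at least $H(N)-\log(1+2\kappa)$. Thus $\varepsilon_y\le2\kappa$.

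**(b)** Fix a class and $u\in\mathcal U$. Choose $t$ with $s(t(x))=1$ where $\bar u(x)>Pu$, and $s(t(x))=-1$ elsewhere. Lemma 1(a), applied to $\lambda u$, gives
$$0\ge\lambda\,\mathbb E|\bar u(X_y)-Pu|-\lambda^2\operatorname{Var}_Pu.$$
Dividing by $\lambda$ and letting $\lambda\to0$ shows that $\bar u=Pu$ almost everywhere.

If $\mathcal V$ is separable, one null set serves the countable subfamily. By dominated convergence, it then serves all of $\mathcal U$. Training points almost surely avoid this set, so zero training error on the class forces $Pu=0$. Every ERM has zero training error almost surely, because some predictor has zero risk.

For the counterexample, let $Z=X$ be uniform on $\{0,1\}\times[0,1]$, with $Y$ its first coordinate. Let $\mathcal V$ be the closure of the classifiers that differ from $Y$ at finitely many points. Every predictor is almost everywhere constant on each class, so $Z$ is exactly minimal. The classifier that is right on the training set and wrong everywhere else lies in $\mathcal V$. It is an ERM of error $1$.

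**(c)** Let $Y$ be a fair coin independent of $X$, and let $Z$ be constant. Then $Z$ is $\mathcal V$-sufficient and $\mathcal V$-minimal for any family containing the constants. On a dataset of odd size, a log-loss ERM predicts the empirical label frequency, which differs from $1/2$. Its risk therefore exceeds the best achievable risk, $\log2$. ∎
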